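# On occupation measures, marginal densities and optimal classification from functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that if two real-valued continuous strong Markov processes have the same one-dimensional marginals, then their likelihood ratio takes only the values 0, 1 and ∞. No generator, stationarity, semimartingale property or integrability is assumed. For arbitrary marginals we deduce that the log-likelihood ratio, wherever it is finite, is a limit of linear functionals of the occupation measure. When the two populations are dominated by a common strong Markov law, which need not be known, this gives a convex classification rule that attains the Bayes error and uses the labels only through the marginals. The main theorem fails in the plane, with jumps, and under the simple Markov property.

*AMS subject classifications:* 62H30, 60G30, 60J60, 62G20

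*Keywords:* Functional data; Occupation measure; Marginal distributions; Likelihood ratio; Bayes rule

## 1. Introduction

When each observation is a curve, nonparametric inference about the whole law is notoriously hard. The one-dimensional marginals are much more accessible. Llop, Forzani and Fraiman [14] used the occupation measure of $n$ independent irregular trajectories to estimate a stationary marginal density at the rate $\sqrt n$. They then proposed to assign a new curve to the population whose marginal density, evaluated along the curve, is the larger for most of the time. They assessed this rule by simulation.

Their proposal raises a basic question: **how much of the Bayes rule can be recovered from the marginals?** One would expect very little, since marginals say nothing about dependence. We show that for continuous strong Markov curves on the line, the marginals miss only differences that can be detected without error.

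Several authors have studied the classification of Markov curves. Baíllo et al. [1] treated a family of Gaussian models, and Cadre [5] and Denis et al. [8] treated diffusions. Recently, Ella-Mintsa [9] and Meng and Reiß [19] obtained fast rates in particular diffusion models. These methods rest on explicit likelihood formulas. The filtering rule of Biau et al. [4] needs no model, but it needs labelled curves. Scores of the form $\int g(t,X_t)\,dt$ were proposed as a modelling assumption by Müller et al. [20] and McLean et al. [18].

In regular cases the link between marginals and dynamics is classical. Suppose that $dX_t=b(t,X_t)\,dt+dW_t$, with smooth marginal densities $f$ and distribution functions $F$. The Fokker–Planck equation gives $bf=\frac12\partial_xf-\partial_tF$, and Itô's formula turns Girsanov's exponent into an occupation integral plus boundary terms.

Cattiaux and Léonard [6] developed the theory of diffusions with finite entropy and given marginals. For a general Markov reference law, Baradat and Léonard [2] expressed the entropy minimizer through an abstract additive functional. Lavenant et al. [12] recovered gradient diffusions with known Brownian noise from their marginals, and Marecek et al. [16] studied the identification of semimartingale drifts. The result closest to ours in generality is due to Lowther [15]: two continuous strong Markov *martingales* with the same marginals have the same law. Beiglböck et al. [3] showed that this fails under the simple Markov property.

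We consider all continuous strong Markov processes on the line. There may be no equation to invert, the paths need not be semimartingales, and the two laws may be partly singular. Section 2 states the main theorem, and Section 3 derives the form of the likelihood ratio. Section 4 gives the classification rule, and Section 5 shows why the assumptions are needed. The proofs are collected in the Appendix.

## 2. The likelihood ratio of processes with equal marginals

### 2.1. Preliminaries

Let $X$ be the coordinate process on $\Omega=C[0,1]$, and put $\mathcal F_{s,t}=\sigma(X_r:s\le r\le t)$. Let $(\mathcal F_t)$ be the right-continuous filtration generated by $X$, and write $\theta_r\omega=\omega(r\vee\cdot)$. The *marginals* of a law on $\Omega$ are the distributions of $X_t$, $0\le t\le1$.

A law $P$ is *Markov* if $\mathcal F_{0,t}$ and $\mathcal F_{t,1}$ are conditionally independent given $X_t$, for every $t$. It is *strong Markov*, written $P\in\mathcal M$, if there is a Borel family of laws $P_{r,x}$, with $P_{r,x}(X_r=x)=1$, such that

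$$P(\theta_\tau X\in\cdot\mid\mathcal F_\tau)=P_{\tau,X_\tau}\quad\text{for every stopping time }\tau\le1. \tag{1}$$

The space-time occupation measure of a curve is the image of Lebesgue measure under $t\mapsto(t,X_t)$. Its linear functionals

$$A_g(X)=\int_0^1g(t,X_t)\,dt,\qquad g\text{ bounded and Borel},$$

will be called *occupation integrals*. They form a vector space $\mathcal A$, and their expectations depend only on the marginals.

Given laws $P$ and $Q$, let $p$ and $q$ be their densities with respect to $P+Q$. Their likelihood ratio is $Z=q/p\in[0,\infty]$.

### 2.2. General assumptions

We use the following conditions.

**H1** $P$ and $Q$ belong to $\mathcal M$.

**H2** $P$ and $Q$ are Markov, and both are absolutely continuous with respect to some $R\in\mathcal M$.

**Remark 1.** The class $\mathcal M$ contains the solutions of well-posed martingale problems with measurable, time-dependent coefficients. It also contains sticky, skew and reflected diffusions. It is stable under the addition of a continuous function, so it covers the model $X(t)=\mu(t)+e(t)$ of [14] whenever the error is continuous and strong Markov.

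Condition H2 implies H1, by Lemma 7. Under H1, it holds whenever one law is absolutely continuous with respect to the other.

### 2.3. A zero–one–infinity law

**Theorem 1** (*Zero–one–infinity law*)**.** *Suppose that $P$ and $Q$ have the same marginals.*

*(a) Under* H1, *$Z\in\{0,1,\infty\}$ almost everywhere with respect to $P+Q$.*

*(b) Under* H2, *$P=Q$.*

Thus, when the marginals agree, each curve either identifies its population with certainty or carries no information about it.

**Remark 2.** The theorem also constrains populations with different marginals. Let $P,Q,P',Q'\in\mathcal M$, where $P'$ has the marginals of $P$ and $Q'$ has those of $Q$. Take densities with respect to the sum of the four laws. Then $q/p=q'/p'$ wherever all four densities are positive. In this sense, the finite part of the likelihood ratio is determined by the marginals and the observed curve.

## 3. The likelihood ratio of processes with different marginals

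The Markov property alone approximates a log-likelihood ratio by sums of functions of *pairs* $(X_s,X_t)$. On the line, the interactions can be removed.

**Theorem 2** (*Additivity*)**.**

*(a) Under* H1, *there are $A_k\in\mathcal A$ such that $A_k\to\log Z$ almost everywhere on $\{0<Z<\infty\}$.*

*(b) Under* H2, *they can be chosen so that $A_k\to\log Z$ in $[-\infty,\infty]$, $(P+Q)$-almost everywhere, and*

$$E_Pe^{A_k/2}+E_Qe^{-A_k/2}\longrightarrow2E_P\sqrt Z. \tag{2}$$

This is a counterpart, for likelihood ratios of inhomogeneous processes, of the representation of Brownian additive functionals as mixtures of local times [17].

**Theorem 3** (*Information in the marginals*)**.** *Let $R\in\mathcal M$, and let $Q\ll R$ be Markov with marginals $Q_t$. Then, in $[0,\infty]$,*

$$\mathrm{KL}(Q\,\|\,R)=\sup_g\left\{\int_0^1\!\!\int g(t,x)\,Q_t(dx)\,dt-\log E_Re^{A_g}\right\}. \tag{3}$$

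*If this value is finite, every maximizing sequence satisfies $e^{A_k}/E_Re^{A_k}\to dQ/dR$ in $L^1(R)$.*

**Remark 3.** If $R$ is known and both populations have finite divergence from it, then (3) computes their Bayes rule from the marginals alone.

**Remark 4.** Apply Theorem 2(b) to the pair $(R,Q)$. The likelihood of an i.i.d. sample is then a function of its pooled space-time occupation measure. That statistic is therefore sufficient for the family of all Markov laws dominated by $R$.

## 4. An optimal classification rule based on the marginals

Let $Y\in\{0,1\}$ be a label with $\Pr(Y=1)=\pi\in(0,1)$. The curve $X$ has law $P$ given $Y=0$, and law $Q$ given $Y=1$. Write $\eta(X)=\Pr(Y=1\mid X)$, and let $L^*$ be the Bayes error.

No labelled curve is required. The data consist of

- $n$ independent unlabelled curves $X^1,\dots,X^n$, distributed as $X$;
- $n$ independent labelled points $(T_j,x_j,Y_j)$, distributed as $(T,X_T,Y)$, where $T$ is uniform on $[0,1]$ and independent of $(X,Y)$.

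The two samples may depend on each other, so an ordinary training sample provides both.

### 4.1. The rule

Let $\mathbb H$ be the $L^2$ space of $[0,1]\times\mathbb R$ with the product of Lebesgue and standard Gaussian measures. Define elements of its unit ball by

$$\Lambda_X(s,c)=\int_0^s\mathbb I\{X_t\le c\}\,dt,\qquad \hat m(s,c)=\frac1n\sum_{j=1}^nY_j\,\mathbb I\{T_j\le s,\ x_j\le c\}.$$

The first is the distribution function of the occupation measure. The second is an unbiased estimator of $m=E[Y\Lambda_X]$, with $E\|\hat m-m\|^2\le1/n$.

Let $\hat w$ be the minimizer of smallest norm, over $\|w\|\le r_n$, of the convex function

$$\frac1n\sum_{i=1}^n\log\left(1+e^{\langle w,\Lambda_{X^i}\rangle}\right)-\langle w,\hat m\rangle. \tag{4}$$

We set $\hat Y=\mathbb I\{\langle\hat w,\Lambda_X\rangle>0\}$, and denote by $L_n$ its error probability given the data.

Expression (4) estimates the logistic risk

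$$\mathcal R(A)=E\left[\log(1+e^{A(X)})-YA(X)\right]$$

at $A=\langle w,\Lambda\rangle$. It is known that labels enter this risk only through a mean vector; see Quadrianto et al. [21]. The new point is that this score space loses nothing. Let $\mathcal R^*$ be the infimum over *all* measurable scores, and put

$$a(r)=\inf_{\|w\|\le r}\mathcal R(\langle w,\Lambda\rangle)-\mathcal R^*.$$

**Theorem 4** (*Bayes consistency*)**.** *Under* H2, *$a(r)\to0$ as $r\to\infty$, and*

$$E(L_n-L^*)^2\le2a(r_n)+\frac{20r_n}{\sqrt n}.$$

*If $r_n\to\infty$ and $r_n^2(\log n)/n\to0$, then $L_n\to L^*$ completely, hence almost surely.*

The rule does not use the dominating law $R$. We make no claim of a uniform rate for $a(r)$.

## 5. Some examples

**Example 1** (*Voting is not enough*)**.** Let $e$ be a stationary Ornstein–Uhlenbeck process with standard normal marginals. Consider the equally likely populations $e$ and $\mu+e$, where $\mu=\varepsilon+b$. Here $b\ge0$ is smooth, has maximum $1/\varepsilon$, and is supported on an interval of length $\varepsilon$. The laws are equivalent, so Theorem 4 applies. Observing the curve at the peak shows that $L^*\to0$ as $\varepsilon\to0$.

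With the true densities, the rule of [14] chooses the second population when $X_t>\mu(t)/2$ for more than half of the time. In both populations, this time converges to the time that $e$ spends above zero. That variable has no atom at $1/2$, by Girsanov's theorem and the arcsine law. Hence the error of the voting rule tends to $1/2$.

**Example 2** (*All three values occur*)**.** Let $v$ be smooth with bounded derivatives and $1\le v\le2$. The diffusion

$$dX_t=\tfrac12\big(v'(X_t)-X_tv(X_t)\big)\,dt+\sqrt{v(X_t)}\,dW_t,\qquad X_0\sim\mathcal N(0,1),$$

is stationary. Let $P$ correspond to $v\equiv1$. Let $Q$ correspond to a function with $v=1$ on $(-\infty,0]$ and $v>1$ elsewhere.

Then $Z=1$ on the curves that stay negative. Almost every other curve is identified by its quadratic variation. No occupation integral has smaller logistic risk than the best constant, by Jensen's inequality. Thus H2 cannot be replaced by H1 in Theorems 1(b) and 4.

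**Example 3** (*The hypotheses are needed*)**.** In each of the following families, different values of $\kappa>0$ give distinct, equivalent Markov laws with the same marginals.

1. *In the plane:* $dX_t=(-X_t/2+\kappa X_t^\perp)\,dt+dW_t$, with standard Gaussian initial law.
2. *With jumps:* the stationary chain on $\{-1,1\}$ that changes state at rate $\kappa$.
3. *Without the strong Markov property:* $X_t=\epsilon(-1)^{\Pi(\kappa\ell_t)}|W_t|$. Here $\ell$ is the local time of $W$ at zero, $\Pi$ is a unit Poisson process, $\epsilon$ is a symmetric sign, and $W,\Pi,\epsilon$ are independent.

The last process is the snapping out Brownian motion [13]. It is continuous and has Brownian marginals. It is Markov because $X_t\ne0$ almost surely for each $t>0$. The likelihood ratio for $\kappa'$ against $\kappa$ is $(\kappa'/\kappa)^\nu e^{-(\kappa'-\kappa)\ell_1}$, where $\nu$ counts the changes of sign.

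## 6. Conclusions

For continuous strong Markov curves on the line, the marginals determine the finite part of the likelihood ratio, and occupation integrals approximate its logarithm. The idea in [14] of classifying through the marginals can therefore be made optimal under H2, although a vote over time does not achieve this. In this setting the additive form of [18,20] is a consequence of the model, and one labelled observation per individual suffices.

## Appendix

We use standard martingale theory from [11,22], with completed filtrations. In particular, a predictable martingale is continuous. Also, a nonnegative martingale is almost surely bounded away from zero on the event where its terminal value is positive.

Fix $P\in\mathcal M$ and write $E=E_P$. By (1), for bounded Borel $\beta$,

$$\text{the optional projection of }\beta(r,\theta_rX)\text{ is }b(r,X_r),\qquad b(r,x)=\int\beta(r,\cdot)\,dP_{r,x}. \tag{A.1}$$

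Equation (1) also shows that $\mathcal F_t=\mathcal F_{0,t}$ up to $P$-null sets.

Enumerate as $(q_k,\psi_k)$ the pairs consisting of a dyadic time in $(0,1]$ and a ramp $\psi(x)=1\wedge\frac{(x-a)^+}{b-a}$, with $a<b$ rational. Put

$$\phi_k(r,x)=\int\psi_k(X_{q_k})\,dP_{r,x}\quad(r\le q_k),\qquad M^k_r=\phi_k(r\wedge q_k,X_{r\wedge q_k}).$$

For any coefficients $c_k>0$ with $\sum c_k\le1$, define

$$S=\sum_kc_kM^k,\qquad u(r,x)=\sum_{k:\,q_k>r}c_k\phi_k(r,x),\qquad \rho(B)=E\int_0^1\mathbb I_B(r,X_r)\,d[S]_r.$$

**Lemma 5.**

*(i) Each $M^k$ is a continuous martingale. Every square-integrable martingale starting at zero is an $L^2$ limit of finite sums of stochastic integrals with respect to the $M^k$. In particular, all martingales are continuous.*

*(ii) There is a $\sigma$-compact set $\Omega_0$ of probability one on which every $M^k$ is continuous, such that $\phi_k(r,\cdot)$ is nondecreasing on $\{\gamma_r:\gamma\in\Omega_0\}$ for all $k$ and $r\le q_k$.*

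*(iii) The functions $h(r,u(r,x))$, with $h$ continuous on $[0,1]^2$, are dense in $L^2(\rho)$.*

**Proof.** (i) By (A.1), $M^k$ is indistinguishable from the right-continuous martingale with terminal value $\psi_k(X_{q_k})$. It is predictable because $X$ is continuous. Hence it is continuous.

Consider a product of bounded functions of $X$ at dyadic times $0=t_0<\dots<t_l$. By the Markov property, it equals a function of $X_0$ plus a sum of terms

$$G_j\big(f_j(X_{t_j})-E[f_j(X_{t_j})\mid\mathcal F_{t_{j-1}}]\big).$$

Here $f_j$ and $G_j$ are bounded, and $G_j$ is $\mathcal F_{t_{j-1}}$-measurable. Each $f_j$ can be approximated in $L^2$ by linear combinations of ramps. Since these products span a dense subspace of $L^2(P)$, the representation follows. Truncation and Doob's inequality give continuity of all martingales.

(ii) We use the familiar coupling argument for scalar diffusions; see [10,15]. Let $X'$ be an independent copy of $X$, and fix $s<q_k$. Let $\tau$ be their first meeting time in $[s,q_k]$, or $q_k$ if there is none. On $\{X_s\le X'_s\}$ we have $M^k_\tau(X)\le M^k_\tau(X')$. Optional stopping gives $\phi_k(s,X_s)\le\phi_k(s,X'_s)$ almost surely on that event.

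The averages of $\phi_k(s,\cdot)$ over dyadic intervals, under the law of $X_s$, are therefore ordered. By martingale convergence, $\phi_k(s,\cdot)$ is nondecreasing on a set of full measure.

Choose $\Omega_0$ so that its paths lie in these sets at all dyadic times and make every $M^k$ continuous. If $\gamma_r<\gamma'_r$, the same inequality holds at nearby dyadic times. Continuity then gives the assertion at $r$.

(iii) For each ramp $\psi$, we have $\int\psi(X_q)\,dP_{r,x}\to\psi(x)$ as $q\downarrow r$. Together with (ii), this makes $u(r,\cdot)$ strictly increasing on $\{\gamma_r:\gamma\in\Omega_0\}$ for $r<1$. Thus $(r,x)\mapsto(r,u(r,x))$ is injective on a Borel set carrying the finite measure $\rho$. It has a Borel inverse there by the Lusin–Souslin theorem. Finally, continuous functions are dense in $L^2$ of the image measure. □

The next lemma is a version of the classical fact that a continuous additive functional is determined by its Revuz measure.

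**Lemma 6.** *Let $N$ be a square-integrable martingale such that $N_t-N_s$ has an $\mathcal F_{s,t}$-measurable version for all dyadic $s<t$. Let $G\subset[0,1]\times\mathbb R$ be Borel. Suppose that*

$$E\int_0^1f(r,X_r)\,d[S,N]_r=0$$

*for every bounded Borel $f$ vanishing off $G$. Then $B_t=\int_0^t\mathbb I_G(r,X_r)\,d[S,N]_r$ vanishes identically.*

**Proof.** The process $B$ is continuous and has integrable variation. Covariations are limits of dyadic sums, so $B_1-B_q$ has an $\mathcal F_{q,1}$-measurable version for dyadic $q$. Taking limits along $q=2^{-m}\lceil2^mr\rceil$ gives a Borel $\beta$ such that, almost surely, $B_1-B_r=\beta(r,\theta_rX)$ for all $r$.

Let $\varphi(x)=\sqrt{1+x^2}$. By (A.1), the optional projection of $\varphi'(B_1-B_r)$ is a bounded function $b(r,X_r)$. Consequently,

$$E\varphi(B_1-B_s)-1=E\int_s^1\varphi'(B_1-B_r)\,dB_r=E\int_s^1b(r,X_r)\,dB_r=0.$$

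Hence $B_s=B_1$ almost surely for every $s$, including $s=0$. □

**Lemma 7.** *Let $R\in\mathcal M$. The Markov laws dominated by $R$ belong to $\mathcal M$, and they form a closed set in total variation.*

**Proof.** Given $X_t$, the law $R$ is the product of a law for the past and a law for the future. Thus a law with density $D$ is Markov if and only if, for every $t$,

$$D\,E_R[D\mid X_t]=E_R[D\mid\mathcal F_{0,t}]\,E_R[D\mid\mathcal F_{t,1}]. \tag{A.2}$$

This identity passes to $L^1(R)$ limits.

Put $D_r=E_R[D\mid\mathcal F_r]$, which is continuous by Lemma 5. Identity (A.2) gives $D=D_qW_q$, with $W_q$ measurable for $\mathcal F_{q,1}$. Taking dyadic limits as above, we find a Borel $W\ge0$ such that, almost surely, $W(r,\theta_rX)=D/D_r$ whenever $D_r>0$.

By Bayes' formula, (1) holds for the law $DR$ with kernel $W(r,\cdot)R_{r,x}$. Where this is not a probability measure, use $R_{r,x}$ instead. □

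**Proof of Theorem 1(a).** By symmetry, it suffices to show that $P(Z>1)=0$. Suppose otherwise. We construct a martingale that dominates $\log Z$ on a set of positive probability, and then show that it vanishes there.

At level $m$, the $i$th dyadic interval is denoted by $[s,t]=[i2^{-m},(i+1)2^{-m}]$. We suppress the dependence of quantities indexed by $i$ on $m$.

*Step 1. A martingale dominating $\log Z$.* This step is a discrete form of the Hellinger process technique [11, Chapter IV].

Let $Z_{s,t}$ be the likelihood ratio on $\mathcal F_{s,t}$. The Markov property and the equality of marginals give, $P$-almost surely,

$$Z_{s,t'}=Z_{s,t}Z_{t,t'}\quad(s\le t\le t'),\qquad E[Z_{s,t}\mid X_s]\le1.$$

For dyadic $s$, fix a version of $\alpha_s=E[\sqrt{Z_{s,1}}\mid X_s]\in[0,1]$ that is a Borel function of $X_s$. On $\mathcal F_{s,t}$, consider the Hellinger measure

$$H_i=(\sqrt{dQ}-\sqrt{dP})^2=P+Q-2\sqrt{Z_{s,t}}\,P.$$

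It satisfies $0\le H_i\le P+Q$. Since $\alpha_s=E[\sqrt{Z_{s,t}}\,\alpha_t\mid X_s]$,

$$E\alpha_s^2=E[\alpha_s\alpha_t\sqrt{Z_{s,t}}]\le\tfrac12(E\alpha_s^2+E\alpha_t^2)-\tfrac14\int(\alpha_s^2+\alpha_t^2)\,dH_i.$$

Summing over $i$ gives, for every $\delta>0$,

$$\sum_iH_i(\alpha_s\ge\delta)\le2/\delta^2. \tag{A.3}$$

Now $E[\sqrt Z\mid\mathcal F_s]=\sqrt{Z_{0,s}}\,\alpha_s$, and the supermartingale $Z_{0,s}$ is almost surely bounded over dyadic times. Thus $\inf_s\alpha_s>0$ almost surely on $\{Z>0\}$.

By Lusin's theorem, there are $\delta>0$ and a compact set $\Gamma\subset\Omega_0\cap\{1<Z<\infty\}$ with the following properties:

- $P(\Gamma)>0$;
- $\alpha_s\ge\delta$ on $\Gamma$ for every dyadic $s$;
- each map $\gamma\mapsto M^k(\gamma)\in C[0,1]$ is continuous on $\Gamma$.

Define

$$\zeta_i=2(\sqrt{Z_{s,t}}-1)\,\mathbb I\{\alpha_s\ge\delta\},\qquad N^m=\sum_i\big(\zeta_i-E[\zeta_i\mid X_s]\big).$$

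The summands of $N^m$ are martingale differences, so (A.3) gives $E(N^m)^2\le8/\delta^2$. Moreover, $E[\zeta_i\mid X_s]\le0$ and $2(\sqrt z-1)\ge\log z$. Hence $N^m\ge\log Z$ almost surely on $\Gamma$.

From now on, restrict $m$ to a subsequence along which $N^m$ converges weakly in $L^2(P)$ to some $N_1$. Put $N_r=E[N_1\mid\mathcal F_r]$. Then

$$N_0=0,\qquad N_1\ge\log Z>0\quad\text{almost surely on }\Gamma. \tag{A.4}$$

For fixed dyadic $s<t$, the increment $N_t-N_s$ is a weak limit of $\mathcal F_{s,t}$-measurable variables. It therefore has the measurability required in Lemma 6.

*Step 2. Few intervals are exceptional.* By (A.1), almost surely,

$$P_{r,X_r}(\theta_r\Gamma)\ge P(\Gamma\mid\mathcal F_r)\quad\text{for all }r.$$

On $\Gamma$, the right side is almost surely bounded away from zero. The same holds for $Q$, and the two laws are equivalent on $\Gamma$. Hence there are $\kappa>0$ and a compact $\Gamma'\subset\Gamma$, with $P(\Gamma')>0$, such that

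$$P_{r,x}(\theta_r\Gamma)\wedge Q_{r,x}(\theta_r\Gamma)\ge\kappa\quad\text{on }K=\{(r,\gamma_r):0\le r\le1,\ \gamma\in\Gamma'\}. \tag{A.5}$$

The set $K$ is compact.

Call a dyadic interval *irregular* if the restriction of $X$ to it is not the restriction of any path in $\Gamma$. Call it *exceptional* if, in addition, the graph of $X$ over it meets $K$. Let $\nu_m$ count the exceptional intervals at level $m$.

Put $\sigma_0=0$. Let $\tau_j$ be the first time at or after $\sigma_{j-1}$ when the graph meets $K$. Let $\sigma_j$ be the right endpoint of the first irregular interval starting at or after $\tau_j$. These times are infinite if they do not exist.

By (1) and (A.5), the event $\{\sigma_j<\infty\}$ has probability at most $(1-\kappa)^j$ under either law. An exceptional interval with $\sigma_{j-1}\le s<\sigma_j$ satisfies either $\tau_j\in(s,t]$ or $t=\sigma_j$. Therefore

$$P(\nu_m>2j)\vee Q(\nu_m>2j)\le(1-\kappa)^j. \tag{A.6}$$

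*Step 3. Test functions that vanish away from $K$.* Fix coefficients $(c_k)$. Put $I_m=\{k\le m:2^mq_k\in\mathbb Z\}$ and $S^m=\sum_{k\in I_m}c_kM^k$. For $r\in[s,t]$, let

$$u_i(r,x)=\sum_{k\in I_m,\ q_k\ge t}c_k\phi_k(r,x),\qquad U_r=u_i(r,X_r).$$

On this interval, $U$ is a continuous $P$-martingale with values in $[0,1]$ and the same increments as $S^m$. Also, $|u_i-u|\le\sum_{k\notin I_m}c_k$ on $[s,t)\times\mathbb R$.

Each $\phi_k$ is continuous on $K\cap\{r\le q_k\}$, by compactness of $\Gamma'$ and the last property of $\Gamma$. Thus the restrictions of the $u_i$ to $K$ have a common modulus of continuity $\varpi\le1$, for the distance $|r-r'|+|x-x'|$. Let $\varepsilon_m\to0$ bound the oscillations of paths in $\Gamma$ over intervals of level $m$. Put $\varpi_m=\varpi(2^{-m}+\varepsilon_m)$.

For $(s,x)\in K$, let $J_i(x)$ be the convex hull of the compact set

$$\{u_i(t,\gamma_t):\gamma\in\Gamma',\ \gamma_s=x\}.$$

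Its endpoints are semicontinuous in $x$ and lie within $\varpi_m$ of $u_i(s,x)$. Let $O_i$ be the union of the interiors of the intervals $J_i(x)$. Using a countable subcover, choose a Borel map $x_i$ on $O_i$ with $c\in\operatorname{int}J_i(x_i(c))$.

For $h$ continuous on $[0,1]^2$, define

$$\xi_i=\int_{O_i}h(s,c)\Big(\mathbb I\{U_t>c\}-\mathbb I\{X_s>x_i(c)\}\Big)\,dc.$$

This is a function of $X_t$ minus a function of $X_s$. Hence

$$E_Q\xi_i=E_P\xi_i. \tag{A.7}$$

We now use the order of the line. Under both laws, $X_t$ almost surely belongs to the set on which Lemma 5(ii) makes $u_i(t,\cdot)$ nondecreasing. For $c\in O_i$, there are $\gamma^\pm\in\Gamma'$ with

$$\gamma^\pm_s=x_i(c),\qquad u_i(t,\gamma^-_t)<c<u_i(t,\gamma^+_t).$$

The two indicators in $\xi_i$ can differ in two ways.

- If $X_s>x_i(c)$ and $U_t\le c$, then $X_t<\gamma_t^+$, so $X$ meets $\gamma^+$ during $[s,t]$.
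- If $X_s\le x_i(c)$ and $U_t>c$, then $X_t>\gamma_t^-$, so $X$ meets $\gamma^-$ during $[s,t]$.

Thus $\xi_i=0$ unless the graph of $X$ over $[s,t]$ meets $K$.

Let $o_i$ be the oscillation of $X$ on that interval. Every contributing level satisfies $|x_i(c)-X_s|\le o_i+\varepsilon_m$. The contributing levels therefore form a set of diameter at most $\varpi(2o_i+2\varepsilon_m)+2\varpi_m$, and

$$|\xi_i|\le\|h\|_\infty\big(\varpi(2o_i+2\varepsilon_m)+2\varpi_m\big). \tag{A.8}$$

Let $e_i=|\xi_i|$ on exceptional intervals and $e_i=0$ otherwise. By (A.8) and continuity of the paths, $\max_i|\xi_i|\to0$ boundedly under both laws. Equation (A.6) and the Cauchy–Schwarz inequality give

$$\sum_i(E_Pe_i+E_Qe_i)\to0. \tag{A.9}$$

On the remaining intervals, either $\xi_i=0$ or $o_i\le\varepsilon_m$. Hence $|\xi_i|\le d_m+e_i$, for deterministic $d_m\to0$. Finally, $|\xi_i|=e_i$ on $\{\alpha_s<\delta\}$, since the interval is then irregular.

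*Step 4. Orthogonality.* Put $v_i=\xi_i-E[\xi_i\mid X_s]$ and $V^m=\sum_iv_i$. On $\mathcal F_{s,t}$ we have

$$Q-P=2(\sqrt{Z_{s,t}}-1)P+H_i.$$

Split (A.7) according to whether $\alpha_s\ge\delta$. On that event we may replace $\xi_i$ by $v_i$, because the marginals at $s$ agree. This gives

$$0=E[v_i\zeta_i]+\int_{\{\alpha_s\ge\delta\}}v_i\,dH_i+\int_{\{\alpha_s<\delta\}}\xi_i\,d(Q-P).$$

The last terms sum to $o(1)$, by (A.9). So do the middle terms, by (A.3), (A.9), the bound $H_i\le P+Q$, and

$$|v_i|\le2d_m+e_i+E[e_i\mid X_s].$$

Orthogonality of martingale differences now yields

$$E[V^mN^m]=\sum_iE[v_i\zeta_i]\to0. \tag{A.10}$$

*Step 5. The omitted levels are negligible on $\Gamma'$.* All expectations are now under $P$. Write $\Delta_i=U_t-U_s$. Since $S^m\to S$ uniformly, $\max_i|\Delta_i|\to0$ almost surely. The sums $\sum_i\Delta_i^2$ are bounded in $L^2$, by Burkholder's inequality. By the Kunita–Watanabe inequality, the expected total variation of $[S^m]-[S]$ tends to zero.

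Let $C_i$ be the set of levels between $U_s$ and $U_t$ that do not belong to $O_i$. Put

$$\chi_i=2\int_{C_i}|U_t-c|\,dc.$$

The Lebesgue measure of $C_i$ satisfies $|C_i|^2\le\chi_i$. Tanaka's formula and the occupation times formula give

$$E[\chi_i\mid\mathcal F_s]=E\left[\int_s^t\mathbb I\{U_r\notin O_i\}\,d[S^m]_r\,\Big|\,\mathcal F_s\right]. \tag{A.11}$$

Define

$$D_m=\bigcup_i\{(r,x):s\le r<t,\ u_i(r,x)\notin O_i\},\qquad \rho'(B)=E\left[\mathbb I_{\Gamma'}\int_0^1\mathbb I_B(r,X_r)\,d[S]_r\right].$$

We claim that $\rho'(D_m)\to0$.

Let $\Gamma'_s\in\mathcal F_s$ be the event that $X$ agrees on $[0,s]$ with some path in $\Gamma'$. These events decrease with $s$ and contain $\Gamma'$. On $\Gamma'_s$, put $\Phi(c)=\operatorname{dist}(c,J_i(X_s))^2$. This function is convex, and $\Phi''=2$ almost everywhere off $O_i$. Taylor's formula gives

$$\chi_i\le\Phi(U_t)-\Phi(U_s)-\Phi'(U_s)\Delta_i.$$

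Hence $E[\chi_i;\Gamma'_s]\le E[\Phi(U_t);\Gamma'_s]$.

But $\Phi(U_t)=0$ on $\Gamma'_t$, and $\Phi(U_t)\le(|\Delta_i|+\varpi_m)^2$ on all of $\Gamma'_s$. The events $\Gamma'_s\setminus\Gamma'_t$ are disjoint as $i$ varies. Therefore (A.11) gives

$$\rho'(D_m)\le\sum_iE[\chi_i;\Gamma'_s]+o(1)\le E\Big(\max_i|\Delta_i|+\varpi_m\Big)^2+o(1)\to0.$$

Let $G=\{d\rho'/d\rho>0\}$. The restriction of $\rho$ to $G$ is finite and absolutely continuous with respect to $\rho'$. Thus

$$\rho(D_m\cap G)\to0. \tag{A.12}$$

*Step 6. The contradiction.* Put $f(r,x)=h(r,u(r,x))$ and $V=\int_0^1f(r,X_r)\,dS_r$. The step process equal to $h(s,U_s)$ on $[s,t)$ converges uniformly, almost surely, to $f(r,X_r)$. Hence

$$\sum_ih(s,U_s)\Delta_i\to V\quad\text{in }L^2.$$

Up to a function of $X_s$, the variable $\xi_i$ equals the oriented integral $\int_{U_s}^{U_t}h(s,c)\mathbb I_{O_i}(c)\,dc$. This integral differs from $h(s,U_s)\Delta_i$ by at most

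$$|h(s,U_s)|\,|C_i|+\varpi_h(|\Delta_i|)\,|\Delta_i|,$$

where $\varpi_h$ is the modulus of continuity of $h$. The expected sum of squares of the second terms tends to zero. Using orthogonality, then (A.11) and (A.12), we get

$$\limsup_mE(V^m-V)^2\le\limsup_m\sum_iE[h(s,U_s)^2\chi_i]=\limsup_m\int_{D_m}f^2\,d\rho\le\int_{G^c}f^2\,d\rho.$$

Combining this with (A.10) and the weak convergence of $N^m$ gives

$$\left|E\int_0^1f(r,X_r)\,d[S,N]_r\right|^2=|E[VN_1]|^2\le\frac8{\delta^2}\int_{G^c}f^2\,d\rho.$$

By Lemma 5(iii), this inequality extends to every $f\in L^2(\rho)$. Lemma 6 now shows that $\int\mathbb I_G\,d[S,N]$ vanishes identically. Since $\rho'(G^c)=0$, it follows that $[S,N]\equiv0$ almost surely on $\Gamma'$.

Neither $N$ nor $\Gamma'$ depends on $(c_k)$. Halving one coefficient and subtracting gives $[M^k,N]\equiv0$ on $\Gamma'$ for every $k$. By Lemma 5(i), $[N]_1=0$ almost surely there. A continuous martingale is constant on the event where its quadratic variation vanishes. Thus $N_1=0$ almost surely on $\Gamma'$, contradicting (A.4). □

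**Proof of Theorem 1(b).** By Lemma 7, part (a) applies on every interval $[0,t]$. The density processes of $P$ and $Q$ with respect to $R$ are continuous, by Lemma 5, and they start at the same value. By (a), they agree at every dyadic time at which both are positive. They therefore agree up to and including the first time that either vanishes. After that time both remain zero. □

The last lemma is an elementary form of Csiszár's projection argument [7].

**Lemma 8.** *Let $\mathcal W$ be a vector space of bounded random variables, with $a=\inf_{W\in\mathcal W}Ee^W>0$. For every minimizing sequence, $e^{W_k}/Ee^{W_k}$ converges in $L^1$ to a density $D$ satisfying $E[DW]=0$ for all $W\in\mathcal W$.*

**Proof.** Since $(W_k+W_l)/2\in\mathcal W$,

$$E(e^{W_k/2}-e^{W_l/2})^2\le Ee^{W_k}+Ee^{W_l}-2a\to0.$$

Thus $e^{W_k}\to aD$ in $L^1$, for a density $D$. For every real $\varepsilon$, we have $aE[De^{\varepsilon W}]=\lim_kEe^{W_k+\varepsilon W}\ge a$. Differentiate at $\varepsilon=0$. □

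We use two further observations. Tilting a Markov law by $e^A$, with $A\in\mathcal A$, preserves the Markov property, because $e^A$ factorizes at every time. Also, two laws that give the same mean to every $A\in\mathcal A$ have the same marginals, because marginals are weakly continuous in time.

**Proof of Theorem 2.** (b) Put $b=E_P\sqrt Z$ and

$$a=\inf_{B\in\mathcal A}E_Pe^B\,E_Qe^{-B}.$$

The Cauchy–Schwarz inequality gives $a\ge b^2$. We prove equality, which is immediate if $a=0$.

If $a>0$, apply Lemma 8 under $P\otimes Q$ to the variables $B(X)-B(X')$. Along a minimizing sequence, the laws

$$P_k=\frac{e^{B_k}P}{E_Pe^{B_k}},\qquad Q_k=\frac{e^{-B_k}Q}{E_Qe^{-B_k}}$$

converge in total variation to two laws with the same marginals. The limits satisfy H2, by Lemma 7, so they coincide by Theorem 1(b). The Hellinger affinity of $P_k$ and $Q_k$ therefore tends to one. This affinity equals $b\,(E_Pe^{B_k}E_Qe^{-B_k})^{-1/2}$, and hence $a=b^2$.

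In either case, take a minimizing sequence and add constants so that $E_Pe^{B_k}=E_Qe^{-B_k}$. Then $A_k=2B_k$ satisfies (2). Equivalently,

$$\int\left(e^{A_k/4}\sqrt p-e^{-A_k/4}\sqrt q\right)^2d(P+Q)\to0.$$

Along a subsequence the integrand tends to zero almost everywhere. This forces $A_k\to\log(q/p)$.

(a) We may suppose that $\Omega^*=\{0<Z<\infty\}$ is not null. Since both laws are Markov, for every $t$ the ratio $Z$ is $P$-almost surely the product of an $\mathcal F_{0,t}$-measurable factor and an $\mathcal F_{t,1}$-measurable factor. The same is then true of $\mathbb I\{Z>0\}$.

Consequently, $P(\cdot\mid\Omega^*)$ and $Q(\cdot\mid\Omega^*)$ are Markov laws dominated by $P$. Their likelihood ratio is a constant multiple of $Z$. Apply (b) to them. □

**Proof of Theorem 3.** Let $\mathcal W=\{A-E_QA:A\in\mathcal A\}$ and $a=\inf_{\mathcal W}E_Re^W$. The right side of (3) is $-\log a$. It is at most $\mathrm{KL}(Q\|R)$, by Jensen's inequality. We may therefore assume that $a>0$.

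By Lemmas 7 and 8, the laws $R_k=e^{W_k}R/E_Re^{W_k}$ associated with any minimizing sequence converge in total variation. Their limit is a Markov law dominated by $R$, with the marginals of $Q$. By Theorem 1(b), it is $Q$.

Replace $W_k$ by $\lambda_kW_k$, where $\lambda_k$ minimizes $E_Re^{\lambda W_k}$ over $[0,1]$. The sequence remains minimizing, and now $E_{R_k}W_k\le0$. Hence

$$\mathrm{KL}(R_k\|R)=E_{R_k}W_k-\log E_Re^{W_k}\le-\log a.$$

Lower semicontinuity gives $\mathrm{KL}(Q\|R)\le-\log a$. □

**Proof of Theorem 4.** Take the sequence in Theorem 2(b) and add $\log(\pi/(1-\pi))$. The resulting scores $A_k$ converge almost surely to $\log(\eta/(1-\eta))$. By (2), the losses $\log(1+e^{A_k})$ are bounded in $L^2(P)$, and the losses $\log(1+e^{-A_k})$ are bounded in $L^2(Q)$. Uniform integrability gives $\mathcal R(A_k)\to\mathcal R^*$.

Next,

$$|\mathcal R(A_g)-\mathcal R(A_{g'})|\le E|g-g'|(T,X_T).$$

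Thus smooth functions with compact support in $(0,1)\times\mathbb R$ suffice to approach $\mathcal R^*$. For such $g$, we have $A_g=\langle w,\Lambda\rangle$, where $w$ is $\partial_t\partial_xg$ divided by the Gaussian density. This proves that $a(r)\to0$.

Let $\Delta$ be the largest absolute difference between (4) and its expectation over $\|w\|\le r_n$. The function $\log(1+e^x)$ is 1-Lipschitz. Symmetrization and the Rademacher contraction inequality bound the expected contribution of the first term of (4) by $4r_n/\sqrt n$. That of the second term is at most $r_n/\sqrt n$. Hence $E\Delta\le5r_n/\sqrt n$.

Each of the two suprema changes by at most $2r_n/n$ when one observation changes. McDiarmid's inequality, applied to each sample separately, gives

$$\Pr\left(\Delta>\frac{5r_n}{\sqrt n}+2\varepsilon\right)\le2\exp\left(-\frac{n\varepsilon^2}{2r_n^2}\right). \tag{A.13}$$

Let $\hat\eta=(1+e^{-\langle\hat w,\Lambda\rangle})^{-1}$. Conditionally on the data, $L_n-L^*\le2E|\hat\eta-\eta|$. Pinsker's inequality then yields

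$$(L_n-L^*)^2\le2\big(\mathcal R(\langle\hat w,\Lambda\rangle)-\mathcal R^*\big)\le2a(r_n)+4\Delta.$$

Taking expectations proves the stated bound. Under the conditions on $r_n$, the right side of (A.13) is summable for every $\varepsilon>0$. This proves complete convergence. □
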